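# An Abel–Ruffini Theorem for Cascade Adaptive Observers of Linear Systems with Polynomial Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent observers of the physical state of an overparameterized linear system rely on a rational formula for the physical parameters in terms of the transfer function coefficients. We determine how far their method extends. We consider finite cascades in which a bounded polynomial network of time-invariant filters and integrators is followed by static maps and exponentially stable time-varying linear and Riccati equations. The plant is SISO, minimal and locally identifiable, with a sufficiently rich multisine input and an observable harmonic disturbance. Exact asymptotic reconstruction on some open set of parameters is shown to depend only on a finite Galois group: (*i*) arithmetic operations and linear equations suffice if and only if the group is trivial; (*ii*) with exponentials and logarithms added, they suffice if and only if it is solvable; (*iii*) otherwise, the least possible order of the largest Riccati equation is the least $r$ such that every nonabelian composition factor embeds in $S_r$. For a generic $N$-mass drive actuated and measured at one interior mass, the group is $S_{N-1}$. Thus the rational method fails from three masses on, and from six masses on a Riccati equation of order $N-1$ is necessary and locally sufficient within this class.

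## I. Introduction

An adaptive observer usually returns the state of a canonical form, whereas applications such as the control of elastic drives [1] need the physical state. This paper asks which plants admit a physical state observer made of the standard components of adaptive estimation.

The classical design [2] filters the input and output to obtain a linear regression for the transfer function coefficients $\eta$. Dynamic regressor extension and mixing [3] splits such a regression into scalar ones. Parameter estimation-based observers [4] express the state algebraically through filter states and estimated constants.

Glushchenko and Lastochkin [5]–[7] carried these methods over to physical coordinates. Their observer [8], the starting point of this paper, also reconstructs a disturbance algebraically, and [9] admits an uncertain exosystem. These designs transform the regression for $\eta$ into regressions for the physical parameters $\theta$ and for the quantities the observer needs. With polynomial mappings, Hypothesis 1 of [8] forces $\theta$ to be a rational function of $\eta$. Only sufficiency of the hypotheses is proved there, which leaves two questions:

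**Q1)** Can rationality be removed by using more filters, dither signals or further stages of estimators?

**Q2)** If not, what is gained by admitting roots, logarithms, trigonometric functions or Kalman filters?

We answer both questions for the *cascade observers* of Definition 3, a class that contains the architecture of [8]. Under Assumptions 1–3, and for exact convergence on an open set of parameters, the results are as follows:

**F1)** Without elementary functions and Riccati equations, the system matrices must be rational in $\eta$, whatever the number and dimensions of the stages.

**F2)** Elementary functions extend the method exactly to the plants with a solvable Galois group.

**F3)** For every other plant, the required order of the Riccati equations is determined exactly.

**F4)** All three cases occur for multi-mass drives, whose matrices are linear in $\theta$.

The lower bounds hold under persistent excitation and on arbitrarily small open parameter sets. The matching observers are local in $\theta$ and global in the initial state of the plant.

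If all signals tended to constants, F1 would be immediate, since the equilibrium of a stable linear equation is rational in its coefficients. Observer signals oscillate, however, and the mean of a periodic signal built by arithmetic operations can be a root of a general quintic (Remark 1). Our main technical results show that the steady state of a stable linear equation nevertheless adds no algebraic element to the field of signals, and that a Riccati equation adds only elements of bounded Galois complexity.

To our knowledge these bounds are new. Identifiability was related to linear regressions in [10], and the existence of parameter estimation-based observers is studied in [11]. Galois obstructions are known for towers of rational iterations [12] and for solvers in computer vision [13]; neither concerns differential equations driven by oscillating signals. We borrow the treatment of exponentials and logarithms from Liouville's theory [14], the use of differential ideals from Picard–Vessiot theory [15], and the Hamiltonian description of Riccati equations from [16].

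Section II defines the problem, Section III states the results, Section IV treats the drive, and Section V concludes. The proofs are in the Appendix.

**Notation and Definitions.** $S_r$ is the symmetric group, $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and $e_1$ is the first unit vector. Transposition involves no complex conjugation. For a field $K$ and a vector or matrix $z$, $K(z)$ is the field generated over $K$ by the entries of $z$.

**Definition 1.** *A bounded matrix function $F(t)$ is uniformly exponentially stable (UES) if its transition matrix satisfies $\|\Phi(t,\tau)\|\le ce^{-\gamma(t-\tau)}$ for all $t\ge\tau$ and some $c,\gamma>0$.*

**Definition 2.** *For a finite group $\mathcal G$, put $\rho(\mathcal G)=0$ if $\mathcal G$ is solvable. Otherwise $\rho(\mathcal G)$ is the least $r$ such that every nonabelian composition factor of $\mathcal G$ embeds in $S_r$.*

For instance, $\rho(S_m)=0$ for $m\le4$ and $\rho(S_m)=m$ for $m\ge5$.

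## II. Problem Statement

We study the plant of [8]:

$$
\begin{aligned}
\dot x&=A(\theta)x+B(\theta)u+D(\theta)\delta,& y&=C^{\rm T}(\theta)x,\\
\dot x_\delta&=A_\delta x_\delta,& \delta&=h_\delta^{\rm T}x_\delta .
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, the scalars $u,y$ are measured, and $A_\delta,h_\delta$ are known. The entries of $A,B,C,D$ are known real polynomials in an unknown $\theta$ from an open set $\Theta\subset\mathbb R^p$. The disturbance may be absent, in which case $D$ is omitted. Let $(A_e,B_e,C_e)$ be the matrices of (1) for the state $x_e={\rm col}\{x,x_\delta\}$. Write

$$
W(s)=C^{\rm T}(sI-A)^{-1}B=b(s)/a(s),\qquad a(s)=\det(sI-A).
$$

The vector $\eta(\theta)\in\mathbb R^{2n}$ collects the coefficients of $1,s,\dots,s^{n-1}$ in $a$ and $b$. The following assumptions hold for all $\theta\in\Theta$.

**Assumption 1.** *The pair $(A,B)$ is controllable and $(C_e^{\rm T},A_e)$ is observable. The eigenvalues of $A_\delta$ are simple, lie on the imaginary axis, and are not eigenvalues of $A$.*

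**Assumption 2.** *${\rm rank}\,\nabla_\theta\eta=p$.*

**Assumption 3.** *The input is a fixed real signal $u=\sum_{j=1}^m u_je^{i\nu_jt}$ with $m\ge2n$ distinct real frequencies and $u_j\ne0$. No $i\nu_j$ is an eigenvalue of $A_e$, and all trajectories of (1) are bounded.*

By Assumption 2, $\eta$ is injective on small balls, so $\theta$ is globally identifiable on each such ball. As in [8], the goal is

$$
\hat x(t)-x(t)\to0,\qquad \hat\delta(t)-\delta(t)\to0 .\tag{2}
$$

Our lower bounds assume no rate in (2), and our observers achieve an exponential one.

**Definition 3.** *A cascade observer is a finite list of blocks, independent of $\theta$, with real or complex signals. It begins with memory blocks:*

**(M)** *$\dot z=Fz+g$ for $t\ge t_z$, and $z=z^0$ for $t\le t_z$. Here $F,z^0,t_z$ are arbitrary constants, and $g$ is polynomial in $u,y$ and the states of earlier memory blocks.*

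*These are followed, in any order, by blocks of four types. In each, $v$ and the entries of $F,g,Q,R$ are constants or earlier signals, including $u$ and $y$:*

**(S)** *$z$ is a polynomial in earlier signals, or $z=1/v$;*

**(E)** *$z=e^v$, or $z=\log v$ for a fixed holomorphic branch on an open set;*

**(L)** *$\dot z=Fz+g$, of any dimension;*

**(R)** *$\dot P=FP+PF^{\rm T}+Q-PRP$, with symmetric $r\times r$ matrices $P,Q,R$. The number $r$ is the order of the block.*

*The estimates $\hat x,\hat\delta$ are among the signals. The observer works on a set of parameters if, for every $\theta$ in that set and every $x_e(0)$:*

- *all signals are bounded, and the arguments of reciprocals and logarithms stay in compact subsets of their domains;*
- *$F$ is UES in every block (L), and $F-PR$ is UES in every block (R);*
- *the goal (2) holds.*

Memory blocks include oscillators and integrators that never forget. With polynomial mappings and a constant amplifier, the implemented filters in equations (10), (14)–(16), (24) of [8] are of type (M), and its equations (25), (26) are of types (S) and (L).

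Exponentially stable gradient laws and Luenberger observers with estimated matrices are of type (L). Under persistent excitation, least squares with forgetting needs only (L) and (S), through its information form. Roots and trigonometric functions come from (E) and (S), and Kalman–Bucy gains come from (R).

## III. Main Result

Consider the fields

$$
k=\mathbb C(\eta)\ \subset\ k_x=\mathbb C(A,B,C,D)\ \subset\ \mathbb C(\theta).
$$

Both extensions are finite by Assumption 2. The *Galois group of the plant*, denoted by $\mathcal G$, is the Galois group of the normal closure of $k_x$ over $k$. It is trivial exactly when the system matrices are rational in $\eta$.

### A. Steady states of a cascade

Let an observer work on an open set containing $\theta_0$. For $\theta$ near $\theta_0$ we run it on the real trajectory

$$
x_e(t)=\sum_j(i\nu_jI-A_e)^{-1}B_eu_je^{i\nu_jt}+\sum_{\lambda\in{\rm spec}\,A_\delta}w_\lambda e^{\lambda t},\tag{3}
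$$

where $A_ew_\lambda=\lambda w_\lambda$ and $C_e^{\rm T}w_\lambda=1$. By Assumption 1, $w_\lambda$ exists, is unique, and is analytic in $\theta$. The output is

$$
y(t)=\sum_jW(i\nu_j)u_je^{i\nu_jt}+\sum_\lambda e^{\lambda t},\tag{4}
$$

and its coefficients lie in $k$.

Let $\mathcal O$ be the ring of germs of holomorphic functions of $(\phi,\theta)$ along $\mathbb T^d\times\{\theta_0\}$. It is an integral domain, and its fraction field $\mathcal K$ contains $\mathbb C(\theta)$. For $\omega\in\mathbb R^d$ put

$$
\partial=\sum_j\omega_j\frac{\partial}{\partial\phi_j},\qquad K_0=k(e^{i\phi_1},\dots,e^{i\phi_d}).
$$

A matrix $F$ over $\mathcal O$ is called *stable* if $F(\phi+\omega t,\theta)$ is UES on $\mathbb R$ for all real $\phi$ and all real $\theta$ near $\theta_0$.

**Lemma 1.** *There is a vector $\omega$ with rationally independent entries such that each signal $v$ of the plant and the observer on (3) has a steady state $\bar v\in\mathcal O$, that is,*

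$$
v(t)-\bar v(\omega t,\theta)\to0\quad\text{for all real }\theta\text{ near }\theta_0 .
$$

*The steady states of $u,y$ and the memory blocks lie in $K_0$. Those of the other blocks satisfy the block equations with $d/dt$ replaced by $\partial$. The matrices $\bar F$ in (L) and $\bar F-\bar P\bar R$ in (R) are stable.*

### B. Algebraic elements created by a dynamic block

In the next two lemmas $\omega$ has rationally independent entries, and $K$ is any field with $\mathbb C\subset K\subset\mathcal K$ and $\partial K\subset K$. Algebraic extensions are taken in a fixed algebraic closure $\overline{\mathcal K}$.

**Lemma 2.** *Let $\partial z=Fz+g$, where $z$ has entries in $\mathcal O$, $F$ and $g$ have entries in $K\cap\mathcal O$, and $F$ is stable. Then every element of $K(z)$ that is algebraic over $K$ lies in $K$.*

**Lemma 3.** *Let $\partial P=FP+PF^{\rm T}+Q-PRP$, where $P\in\mathcal O^{r\times r}$, the entries of $F,Q,R$ lie in $K\cap\mathcal O$, and $P,Q,R$ are symmetric. If $F-PR$ is stable, then all elements of $K(P)$ that are algebraic over $K$ lie in a finite Galois extension $K'/K$ with $\rho({\rm Gal}(K'/K))\le r$.*

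### C. Observer design

The first stage is the construction of [2]–[4], with the initial state included among the unknowns. Let $\xi=Tx_e$ bring (1) to observer canonical form:

$$
\dot\xi=A_0\xi+\psi_ay+\psi_bu,\qquad y=e_1^{\rm T}\xi .
$$

Here $A_0$ is the upper shift matrix. With $a_\delta(s)=\det(sI-A_\delta)$, the vector $-\psi_a$ lists the non-leading coefficients of $aa_\delta$, and $\psi_b$ lists the coefficients of $ba_\delta$. Both are affine in $\eta$, and the entries of $T_I=T^{-1}$ lie in $k_x$.

Choose $\kappa$ so that $A_\kappa=A_0-\kappa e_1^{\rm T}$ is Hurwitz. Run the filters $\dot\Omega_y=A_\kappa\Omega_y+Iy$ and $\dot\Omega_u=A_\kappa\Omega_u+Iu$ from zero. Then

$$
\xi-e^{A_\kappa t}\xi(0)=\Omega_y(\kappa+\psi_a)+\Omega_u\psi_b=:z_0+Z\eta,\tag{5}
$$

where $z_0$ and $Z$ are known linear functions of $\Omega_y,\Omega_u$. Put $\chi^{\rm T}=[\,e_1^{\rm T}Z\ \ e_1^{\rm T}e^{A_\kappa t}\,]$ and

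$$
\Gamma=\int_0^te^{-\tau}\chi\chi^{\rm T}d\tau,\qquad q=\int_0^te^{-\tau}\chi\,(y-e_1^{\rm T}z_0)\,d\tau,\qquad\Delta=\det\Gamma .
$$

The first $2n$ entries of ${\rm adj}\{\Gamma\}q$ form the vector $\mathcal Y=\Delta\eta$. For a nominal value $\theta_*$, let

$$
\dot{\hat\eta}=-\Delta(\Delta\hat\eta-\mathcal Y),\qquad\hat\eta(0)=\eta(\theta_*).\tag{6}
$$

The second stage obtains $\hat T_I$ from $\hat\eta$ by arithmetic operations and successive root extractions. A radical is computed as $\exp(\ell^{-1}\log v)$. A simple root of any other monic polynomial $f$, with nominal value $\lambda_*$, is computed by

$$
\begin{gathered}
F=\varepsilon\big(\hat C_f-(\lambda_*-\varepsilon/2)I\big)^{-1}-I,\\
\dot P=FP+PF^{\rm T}-Pe_1e_1^{\rm T}P,\qquad\hat\lambda=P_{21}/P_{11}.
\end{gathered}\tag{7}
$$

Here $\varepsilon>0$ is small, and $\hat C_f$ is the companion matrix of the current estimate of $f$, taken with eigenvectors ${\rm col}\{1,\lambda,\lambda^2,\dots\}$. Finally,

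$$
\hat x_e=\hat T_I(z_0+Z\hat\eta),\qquad\hat\delta=h_\delta^{\rm T}\hat x_\delta .\tag{8}
$$

**Lemma 4.** *For every $\theta_*\in\Theta$ outside a proper algebraic subset, the root extractions can be chosen so that (5)–(8) works on a neighborhood of $\theta_*$, with exponential convergence. Its Riccati blocks have order at most $\rho(\mathcal G)$. There are none if $\mathcal G$ is solvable, and there are also no blocks (E) if $\mathcal G$ is trivial.*

**Theorem.** *Let Assumptions 1–3 hold, and consider cascade observers that work on some nonempty open subset of $\Theta$.*

1. *One without blocks (E) and (R) exists if and only if $\mathcal G$ is trivial.*
2. *One without blocks (R) exists if and only if $\mathcal G$ is solvable.*
3. *If $\mathcal G$ is not solvable, such observers exist, and the least possible order of their largest Riccati block is $\rho(\mathcal G)$.*

Part 1 answers Q1 in the negative, and parts 2 and 3 answer Q2. In particular, no number of smaller Kalman filters in cascade can replace one of order $\rho(\mathcal G)$.

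**Remark 1.** The bounds concern exact convergence. Let $\lambda$ be the only root of $f$ inside the circle $\zeta=\lambda_*+\varepsilon e^{i\tau}$, and let it be simple. Cauchy's formula gives

$$
\lambda=\frac1{2\pi}\int_0^{2\pi}g(\tau)\,d\tau,\qquad g=\frac{(\zeta-\lambda_*)\,\zeta f'(\zeta)}{f(\zeta)} .
$$

An oscillator and blocks (S) produce $g$ from the coefficients of $f$. The single filter $\dot z=-\gamma(z-g)$ then approximates $\lambda$ with ripple $O(\gamma)$. When $\lambda\notin k$, the proof of part 1 shows that no further blocks (S) and (L) can cancel this ripple.

**Remark 2.** The restrictions in Definition 3 matter. Each of the following devices lies outside the class and extracts $\lambda$ locally:

- a sliding average of $g$ over a window of length $2\pi$, which is infinite-dimensional;
- an integrator placed after a division, since $\eta=\mathcal Y/\Delta$ for $t\ge1$ and $\lambda=\int_1^\infty e^{1-t}g(2\pi e^{1-t})\,dt$;
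- the nonlinear feedback $\dot{\hat\lambda}=-f(\hat\lambda)/f'(\lambda_*)$.

## IV. Example: Multi-Mass Drives

Consider $N\ge2$ inertias $J_i$ joined by shafts of stiffness $c_i$. The motor and the speed sensor are at mass $l$, and a load torque acts at mass $N$:

$$
\begin{aligned}
J_i\dot w_i&=\tau_{i-1}-\tau_i+\mathbf 1_{i=l}\,u-\mathbf 1_{i=N}\,\delta,&&1\le i\le N,\\
\dot\tau_i&=c_i(w_i-w_{i+1}),&&1\le i<N,
\end{aligned}\tag{9}
$$

with $\tau_0=\tau_N=0$ and $y=w_l$. Let $\theta$ consist of all $1/J_i$ and $c_i$. Then $n=p=2N-1$ and $k_x=\mathbb C(\theta)$.

**Proposition.** *The Galois group of (9) is trivial if $l\in\{1,N\}$ and is $S_{N-1}$ otherwise. Suppose the exosystem is observable with simple nonzero imaginary eigenvalues, and the input is a multisine with at least $2n$ frequencies, all nonzero and distinct from those of the exosystem. Then Assumptions 1–3 hold near almost every positive $\theta$.*

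The Theorem gives the following classification near such points.

| Drive | What must follow the memory blocks |
|---|---|
| Motor at an end | (S) and (L) suffice |
| Interior motor, $N=3,4,5$ | (S) and (L) do not suffice; adding (E) does |
| Interior motor, $N\ge6$ | With (S), (L) and (E) available, Riccati order $N-1$ is necessary and sufficient |

The transfer function does not reveal which antiresonances belong to which side of the motor, a classical ambiguity [17]. On a small parameter ball this assignment is known in advance and the plant is identifiable. The lower bounds hold nonetheless.

## V. Conclusion

Under Assumptions 1–3, the Galois group of the plant determines which components a cascade observer needs for exact reconstruction on an open parameter set. For the architecture of [8], rational dependence of the system matrices on $\eta$ is necessary, and it fails for a three-mass drive with a central motor. Elementary functions extend the method exactly to solvable groups. Beyond them, Riccati equations of order $\rho(\mathcal G)$ are necessary and locally sufficient. We have not determined whether this order suffices on a prescribed large parameter set.

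## Appendix: Proofs

### A. Proof of Lemma 1

*Memory blocks.* Split the time axis at the finitely many instants $t_z$. By (4) and induction, on each piece every memory signal is a finite sum of terms $c(\theta)t^je^{\lambda t}$. The exponents do not depend on $\theta$, and each $c$ is a polynomial in the values $W(i\nu_1),\dots,W(i\nu_m)$.

On the last piece, boundedness forces the coefficients of all growing terms to vanish. The frequencies of the remaining nondecaying terms and those of (3) generate a finitely generated subgroup of $\mathbb R$. Let $\omega$ be a basis of it. This proves the claims for the plant and the memory blocks. By Kronecker's theorem, every $\phi\in\mathbb T^d$ is a limit of $\omega t_j$ for some $t_j\to\infty$.

*Static blocks.* We continue by induction along the cascade. Each value $\bar v(\phi,\theta_0)$ with real $\phi$ is a limit of values of $v(t)$, so it lies in the domain of the static map. Composing that map with $\bar v$ gives the steady state.

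*Dynamic blocks.* Write (L) or (R) as $\dot z=f(z,v)$, and consider

$$
\dot z=f\big(z,\bar v(\phi+\omega t,\theta)\big),\qquad t\in\mathbb R.\tag{10}
$$

Call a solution *good* if it is bounded and its matrix $\bar F$, respectively $\bar F-P\bar R$, is UES.

There is at most one good solution, even for complex $(\phi,\theta)$. Indeed, the difference $E$ of two of them satisfies

$$
\dot E=\bar FE\qquad\text{or}\qquad\dot E=(\bar F-P_1\bar R)E+E(\bar F-P_2\bar R)^{\rm T}.
$$

Since $E$ is bounded as $t\to-\infty$, it vanishes.

Let $\theta$ be real, $t_j\to\infty$ and $\omega t_j\to\phi$. By the Arzelà–Ascoli theorem, a subsequence of the actual trajectories $z(t_j+\cdot)$ converges locally uniformly to a solution of (10). The bounds pass to the limit, so this solution is good.

Next apply the holomorphic implicit function theorem to (10), viewed as an equation from $C_b^1(\mathbb R)$ to $C_b(\mathbb R)$, with symmetric values in case (R). Its linearization at a good solution is invertible by exponential stability. Hence that solution continues holomorphically to a complex neighborhood of each real point $(\phi,\theta_0)$. It remains good, because UES survives uniformly small perturbations.

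By uniqueness these continuations agree, and their values at $t=0$ define $\bar z$ with entries in $\mathcal O$. Uniqueness also shows that the good solution is $\bar z(\phi+\omega t,\theta)$. This gives the block equation and stability. Finally, every sequence $t_j\to\infty$ has a subsequence along which $z(t_j)$ and $\bar z(\omega t_j,\theta)$ have the same limit, so their difference tends to zero. ∎

### B. Two facts used below

*Generic lines.* Write finitely many nonzero elements of $\mathcal K$ as fractions over $\mathcal O$. There is a real point $(\phi_*,\theta_*)$, with $\theta_*$ arbitrarily close to $\theta_0$, where no numerator or denominator vanishes. On the line $(\phi_*+\omega t,\theta_*)$ these elements become meromorphic functions of $t$ near the real axis, regular at $t=0$. Choose *return times* $t_j\to\infty$ with $\omega t_j\to0$ in $\mathbb T^d$. Along them the functions tend to their values at $t=0$.

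*Transport.* Let vector functions $H_1,\dots,H_s$ and scalars $c_{ij}$ be meromorphic near the real axis and regular at $0$, and let $\dot H_i=\sum_jc_{ij}H_j$. Then at every regular $t$,

$$
H_i(t)\in{\rm span}\{H_1(0),\dots,H_s(0)\}.\tag{11}
$$

To see this, apply a linear functional that vanishes on the span. The result solves a linear system with zero initial data. It therefore vanishes near $0$, and hence identically.

### C. Proof of Lemma 2

Suppose $w\in K(z)$ has minimal polynomial $f$ over $K$ of degree $\ell\ge2$. Let $w'\ne w$ be another root. Put $L=K(w)$, and let $\sigma:L\to\overline{\mathcal K}$ be the $K$-embedding with $\sigma w=w'$. Derivations extend uniquely to algebraic extensions, so $\partial L\subset L$ and $\sigma$ commutes with $\partial$.

Write $w=p_1(z)/p_2(z)$ with $p_1,p_2\in K[X]$. Put $f_1(s)=f(s)/(s-w)$ and

$$
G_1=p_2^{\ell-1}f_1(p_1/p_2)\in L[X].
$$

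Let $G^\sigma$ denote the result of applying $\sigma$ to the coefficients of $G$. Then

$$
G_1(z)=p_2(z)^{\ell-1}f'(w)\ne0,\qquad G_1^\sigma(z)=p_2(z)^{\ell-1}\frac{f(w)}{w-w'}=0 .
$$

Consider the finite-dimensional $L$-space

$$
V=\{G\in L[X]:\ \deg G\le\deg G_1,\ G^\sigma(z)=0\}.
$$

It contains $G_1$ but not $1$. Define $\mathcal DG=\partial G+\nabla G\cdot(FX+g)$, where $\partial$ acts on coefficients. This operator does not raise degrees, and $(\mathcal DG)^\sigma(z)=\partial(G^\sigma(z))$. Hence $\mathcal DV\subset V$. Complete $G_1$ to a basis $G_1,\dots,G_s$ of $V$, and write $\mathcal DG_i=\sum_jc_{ij}G_j$.

Choose a generic line such that, at $t=0$, all coefficients are regular, the polynomials $1,G_1,\dots,G_s$ are linearly independent, and $G_1(z)\ne0$. Let $\Phi(t)$ be the transition matrix of $F$ on this line, with $\Phi(0)=I$. The polynomials

$$
H_i(t,X)=G_i\big(t,\,z(t)+\Phi(t)X\big)
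$$

satisfy $\dot H_i=\sum_jc_{ij}H_j$. By (11), $H_1(t,\cdot)$ stays in the span of the $H_i(0,\cdot)$. That span does not contain $1$, because translating $X$ preserves linear independence and fixes $1$.

Along the return times, however, $\Phi(t_j)\to0$. Thus $H_1(t_j,\cdot)$ tends to the nonzero constant $G_1(0,z(0))$. A finite-dimensional span is closed, so this is a contradiction. ∎

### D. Proof of Lemma 3

We use the following facts about a connected linear algebraic group defined over a field $K$ of characteristic zero [19, 4.4, 11.3, 11.8, 18.2]. Over an algebraically closed extension, the semisimple part of any element of its Lie algebra is tangent to a maximal torus, and all maximal tori are conjugate. Some maximal torus is defined over $K$.

*Step 1: the variety of the solution.* Let $U$ be the Lagrangian subspace spanned by the columns of ${\rm col}\{I,P\}$, and let $\pi$ be the exterior product of these columns. The Riccati equation reads

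$$
\partial\begin{bmatrix}I\\P\end{bmatrix}=M\begin{bmatrix}I\\P\end{bmatrix}+\begin{bmatrix}I\\P\end{bmatrix}(F-PR)^{\rm T},\qquad M=\begin{bmatrix}-F^{\rm T}&R\\Q&F\end{bmatrix}.\tag{12}
$$

The matrix $M$ is Hamiltonian. If $\tilde M$ is its Lie algebra action on the $r$th exterior power, then $\partial\pi=\tilde M\pi+{\rm tr}(F-PR)\,\pi$.

Let $Y$ be the smallest projective algebraic set defined over $K$ that contains $[\pi]$. Its dimension is the transcendence degree of $K(P)/K$. Fix a degree so large that $Y$ is the zero set of the space $V$ of all forms of that degree over $K$ vanishing at $\pi$. Let $G_1,\dots,G_s$ be a basis of $V$. Differentiating $G_i(\pi)=0$ and using Euler's identity gives

$$
\partial G_i+\nabla G_i\cdot\tilde MX=\sum_jc_{ij}G_j,\qquad c_{ij}\in K.\tag{13}
$$

From now on $V$ also denotes its span over $\overline{\mathcal K}$. Let $\mathbf H$ be the identity component of the stabilizer of $V$ in ${\rm Sp}_{2r}(\overline{\mathcal K})$. This group is defined over $K$ and preserves $Y$. In characteristic zero, its Lie algebra consists of the Hamiltonian matrices that preserve $V$.

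*Step 2: a matrix that separates $U$.* We claim that some $S\in{\rm Lie}\,\mathbf H$ preserves $U$ and has disjoint spectra on $U$ and on the quotient by $U$.

The requirements that $S$ be Hamiltonian and preserve $V$ and $U$ form a homogeneous linear system over $\mathcal K$. Choose a generic line such that, at $t=0$, all coefficients in this system and in (13) are regular, the $G_i$ are independent, and the system keeps its rank. By Cramer's rule, every complex solution of the specialized system is the value of a solution over $\mathcal K$. Disjointness of the spectra is the nonvanishing of a resultant. So it suffices to find $S$ for the specialized spaces $V(0)$ and $U(0)$.

Let $\Psi(t)$ and $\Phi(t)$ be the transition matrices of $M$ and $F-PR$ on the line, starting from time $0$. By (12),

$$
\Psi(t)\,{\rm col}\{I,P(0)\}={\rm col}\{I,P(t)\}\,\Phi(t)^{-\rm T}.\tag{14}
$$

By (13), fact (11) applies to the forms $G_i(t,(\wedge^r\Psi(t))X)$. At large return times the $G_i$ are independent, and therefore

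$$
\Psi(t_j)\cdot\big(V(0),U(0)\big)=\big(V(t_j),U(t_j)\big)\ \longrightarrow\ \big(V(0),U(0)\big).
$$

Orbits of ${\rm Sp}_{2r}(\mathbb C)$ in a product of Grassmannians are locally closed, so the orbit map is open onto its image. Hence there are symplectic matrices $h_j\to I$ with $h_j\cdot(V(0),U(0))=(V(t_j),U(t_j))$.

The symplectic matrix $g_j=h_j^{-1}\Psi(t_j)$ preserves both $V(0)$ and $U(0)$. Since $P$ is bounded and $\Phi(t_j)\to0$, equation (14) gives $\|g_j^{-1}|_{U(0)}\|\to0$. Fix $j$ such that all eigenvalues of $g_j$ on $U(0)$ have modulus greater than one.

Let $S$ act as $\log|\lambda|$ on the generalized $\lambda$-eigenspace of $g_j$. Eigenvalues multiply in tensor products, so the same description holds in all tensor powers and their duals. Consequently $S$ annihilates the symplectic form and preserves $V(0)$ and $U(0)$. Its eigenvalues on $U(0)$ are positive. The quotient is dual to $U(0)$, so its eigenvalues there are negative. This proves the claim.

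*Step 3: the extension $K'$.* By Step 2, $U$ is a sum of generalized eigenspaces of $S$. It is therefore a sum of weight spaces of some maximal torus of $\mathbf H$. Let $\mathbf T$ be a maximal torus defined over $K$. By conjugacy, $U=hU_1$, where $h\in\mathbf H$ and $U_1$ is a sum of weight spaces of $\mathbf T$.

The representation is symplectic, so the nontrivial weights of $\mathbf T$ form at most $r$ opposite pairs. The absolute Galois group of $K$ permutes these weights and respects the pairing. Let $K'$ be the fixed field of the kernel of this action. Then ${\rm Gal}(K'/K)$ has an abelian normal subgroup whose quotient embeds in $S_r$. Its value of $\rho$ is at most $r$, by the group-theoretic observation at the start of Appendix F.

The subspace $U_1$ is defined over $K'$. So the closure $Y_1$ of its $\mathbf H$-orbit is defined over $K'$. It is geometrically irreducible, because $\mathbf H$ is connected. The orbit is also that of $U$, so $[\pi]\in Y_1\subset Y$. Moreover,

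$$
{\rm trdeg}\,K'(P)/K'=\dim Y\ge\dim Y_1 .
$$

Thus $[\pi]$ is a generic point of $Y_1$ over $K'$, and $K'(P)$ is the function field of $Y_1$. By geometric irreducibility, $K'$ is algebraically closed in $K'(P)$. The lemma follows. ∎

### E. Proof of Lemma 4

*The first stage.* We first show that the entries of $\chi$ are linearly independent. Suppose

$$
e_1^{\rm T}Z\tilde\eta+e_1^{\rm T}e^{A_\kappa t}\tilde\xi\equiv0,
$$

and let $\tilde a,\tilde b$ be the polynomials of degree less than $n$ encoded by $\tilde\eta$. Applying the characteristic polynomial of $A_\kappa$, evaluated at $d/dt$, gives

$$
a_\delta(\tfrac d{dt})\big[\tilde b(\tfrac d{dt})u-\tilde a(\tfrac d{dt})y\big]=0 .
$$

For every initial state, the coefficient of $e^{i\nu_jt}$ in $y$ is $W(i\nu_j)u_j$. Hence $\tilde ba-\tilde ab$ has at least $2n$ roots and vanishes identically. Since $a$ and $b$ are coprime, $\tilde a=\tilde b=0$. Observability of $(e_1^{\rm T},A_\kappa)$ then gives $\tilde\xi=0$.

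The signal $\chi$ is analytic and bounded. So $\Delta$ is bounded, nondecreasing, and positive for $t>0$. Therefore (6) is UES, and $\hat\eta$ converges exponentially to $\eta(\theta)$. It stays on the segment from $\eta(\theta_*)$ to $\eta(\theta)$, whatever the value of $x_e(0)$.

*The tower of roots.* A composition series of $\mathcal G$ splits the normal closure of $k_x/k$ into Galois steps with simple groups. A cyclic step is generated by a radical. A nonabelian step has a proper subgroup of index at most $\rho(\mathcal G)$. By simplicity, that step is the splitting field of a separable polynomial of at most this degree.

We thus obtain elements $\lambda_1,\dots,\lambda_s$ that generate a field containing $k_x$ over $k$. Each is a radical, or a root of such a polynomial, over the preceding field. The list is empty if $\mathcal G$ is trivial. Express the radicands, the polynomial coefficients and the entries of $T_I$ as fractions in $\eta$ and the relevant $\lambda_j$.

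All these quantities are algebraic over $\mathbb C(\theta)$. For $\theta_*$ outside a proper algebraic subset, a local branch of a primitive element makes them holomorphic at $\theta_*$, with all denominators, radicands and discriminants nonzero. Blocks (S) and (E) then evaluate the fractions and radicals near their nominal arguments.

*The block (7).* At the nominal coefficients, $F$ has the eigenvalue $1$ corresponding to $\lambda_*$. For small $\varepsilon$, its other eigenvalues are close to $-1$. For nearby constant coefficients, let $\lambda$ be the root near $\lambda_*$, let $\alpha$ be the corresponding eigenvalue of $F$, and put $v={\rm col}\{1,\lambda,\lambda^2,\dots\}$.

Direct substitution shows that $P=2\alpha vv^{\rm T}$ is an equilibrium, and $P_{21}/P_{11}=\lambda$. The matrix

$$
F-Pe_1e_1^{\rm T}=F-2\alpha ve_1^{\rm T}
$$

has the spectrum of $F$ with $\alpha$ replaced by $-\alpha$, so it is Hurwitz.

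Start (7) at its nominal equilibrium. Suppose its input stays sufficiently close to the nominal value and converges exponentially. By local exponential stability, $P$ then stays close to its initial value and converges exponentially to the equilibrium for the limiting input. The matrix $F-Pe_1e_1^{\rm T}$ stays close to a constant Hurwitz matrix, so it is UES.

Induction along the tower shows that, for $\theta$ near $\theta_*$, all blocks meet Definition 3 and $\hat T_I\to T_I$ exponentially. Equations (5) and (8) give (2) with an exponential rate. ∎

### F. Proof of the Theorem

Lemma 4 gives the existence statements, so only the lower bounds remain.

*Groups.* A nonabelian simple quotient $\Sigma$ of a subgroup of $S_r$ embeds in $S_r$. Indeed, take a minimal subgroup of $S_r$ that maps onto $\Sigma$. The stabilizer of a point that it moves is proper and has index at most $r$. By minimality its image in $\Sigma$ is proper, and $\Sigma$ acts faithfully on the cosets of that image.

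It follows that the condition $\rho\le r$ is preserved under subgroups, quotients and extensions. Let $k^{(r)}\subset\overline{\mathcal K}$ be the union of the finite Galois extensions of $k$ whose groups satisfy it. This union is a field.

The field $k^{(r)}$ has no nontrivial finite Galois extension with $\rho\le r$. Such an extension would be the splitting field of a polynomial $f$. That polynomial is defined, with the same Galois group, over some finite Galois subextension $k'/k$ of $k^{(r)}$. Adjoining to $k'$ the roots of all $k$-conjugates of $f$ gives a Galois extension of $k$. Its group over $k'$ embeds in a product of copies of the group of $f$. So it lies in $k^{(r)}$, and $f$ already splits there.

*The field of signals.* Let an observer work near $\theta_0$, with Riccati blocks of order at most $r$. Put $r=0$ if there are none. By Assumption 2, some $p$ entries of $\eta$ are local coordinates at $\theta_0$. Consider the partial derivatives with respect to these coordinates and the $\phi_j$. They preserve $\mathcal O$ and commute with $\partial$, and their common constants in $\mathcal K$ are $\mathbb C$. They also preserve $K_0$, because $k$ is algebraic over the field generated by the chosen coordinates.

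Starting from $K_0$, adjoin the steady state of each successive block together with all its partial derivatives. Consider one such step $K\subset K_+$, omitting the bars.

- **(S).** Here $K_+=K$.
- **(E).** Here $K_+=K(z)$. If $z$ is transcendental over $K$, no algebraic element is added. Suppose instead that $z$ has degree $\ell$ over $K$. For $z=\log v$, all partial derivatives of $z-\ell^{-1}{\rm Tr}\,z$ vanish, so $z\in K$. For $z=e^v$, all partial derivatives of $z^\ell/{\rm Norm}\,z$ vanish, so $z^\ell\in K$ and $K_+/K$ is cyclic.
- **(L).** Each partial derivative of $z$ satisfies a linear equation with the same stable matrix $F$. Its forcing term involves only $K$ and derivatives of lower order. Repeated use of Lemma 2 shows that $K$ is algebraically closed in $K_+$.
- **(R).** Each partial derivative of $P$ of positive order satisfies a linear equation with the stable operator $X\mapsto(F-PR)X+X(F-PR)^{\rm T}$. Its forcing term again involves only $K$ and derivatives of lower order. By Lemma 2, $K(P)$ is algebraically closed in $K_+$, and Lemma 3 applies to $K(P)$.

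In every case, an element of $K_+$ that is algebraic over $K$ lies in a finite Galois extension of $K$ with $\rho\le r$.

Let $k_K$ be the field of elements of $K$ that are algebraic over $k$. We show by induction that $k_K\subset k^{(r)}$. Initially $k_{K_0}=k$, since $K_0/k$ is purely transcendental.

Let $w\in k_{K_+}$. Its minimal polynomial over $K$ has coefficients in $k_K$. The splitting field $L$ of that polynomial over $k_K$ satisfies $L\cap K=k_K$. Hence ${\rm Gal}(L/k_K)\cong{\rm Gal}(LK/K)$, and this group has $\rho\le r$. The extension $Lk^{(r)}/k^{(r)}$ is therefore trivial, so $w\in k^{(r)}$. If there are no blocks (E) and (R), the list above gives the stronger conclusion $k_K=k$ at every step.

*Recovery of the matrices.* Let $K$ be the last field. By (2) and Kronecker's theorem, the steady states of $\hat x,\hat\delta$ equal those of $x,\delta$. Thus $\bar y$ and the entries of $\zeta={\rm col}\{\bar x,\bar u,\bar\delta\}$ lie in $K$. The last entry is omitted if there is no disturbance.

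On (3), the entries of ${\rm col}\{x,u,\delta\}$ are linearly independent functions of time. Indeed, suppose $c^{\rm T}x+\alpha u+\beta\delta\equiv0$. Then $c^{\rm T}(sI-A)^{-1}B+\alpha$ vanishes at $m>n$ points, and hence identically. This gives $\alpha=0$ and, by controllability, $c=0$. Assumption 1 implies that $\delta\not\equiv0$ on (3), so $\beta=0$.

These functions are analytic, so the square Wronskian matrix $[\zeta\ \ \partial\zeta\ \ \partial^2\zeta\ \cdots]$ is invertible over $K$. The identities

$$
\partial^{j+1}\bar x=[A\ \ B\ \ D]\,\partial^j\zeta,\qquad\partial^j\bar y=[C^{\rm T}\ \ 0\ \ 0]\,\partial^j\zeta
$$

now give $k_x\subset K$. As $k_x$ is algebraic over $k$, we obtain $k_x\subset k^{(r)}$, and hence $\rho(\mathcal G)\le r$. Without blocks (E) and (R), we obtain $k_x=k$. ∎

### G. Proof of the Proposition

Eliminating the two sides of the drive gives $1/W=J_ls+Z_-+Z_+$, where

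$$
Z_+(s)=\cfrac1{s/c_l+\cfrac1{J_{l+1}s+\cfrac1{s/c_{l+1}+\cdots+\cfrac1{J_Ns}}}} .
$$

The term $Z_-$ is the analogous fraction for the left side, and an absent side contributes zero. For positive parameters, a Stieltjes fraction of this form with $j$ masses is a sum of $j$ terms $\beta s/(s^2+\mu)$, with $\beta>0$ and distinct $\mu>0$ [18, Supplement II]. Hence

$$
\frac1{W(s)}=J_ls+\sum_{i=1}^{N-1}\frac{\beta_is}{s^2+\mu_i},\tag{15}
$$

where the terms with $i\ge l$ form $Z_+$.

Euclid's algorithm recovers the coefficients of each continued fraction rationally from its sum. Therefore $\mathbb C(\theta)\subset E:=\mathbb C(J_l,\mu,\beta)$. Comparing transcendence degrees shows that the $2N-1$ generators of $E$ are algebraically independent. In particular, for generic $\theta$ all $\mu_i$ are distinct, $W$ has degree $n$, and the plant is minimal.

By (15), the field $k$ contains $J_l$ and the coefficients of the polynomials $f,g$ defined by

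$$
f(X)=\prod_i(X+\mu_i),\qquad\frac{g(X)}{f(X)}=\sum_i\frac{\beta_i}{X+\mu_i}.
$$

Since $\beta_i=g(-\mu_i)/f'(-\mu_i)$, the field $E$ is the splitting field of $f$ over $k$. Every permutation of the pairs $(\mu_i,\beta_i)$ is an automorphism of $E$ that fixes $W$. Thus ${\rm Gal}(E/k)=S_{N-1}$.

If $l\in\{1,N\}$, there is only one continued fraction, so $\mathbb C(\theta)=k$. Otherwise

$$
c_l=\lim_{s\to\infty}sZ_+(s)=\sum_{i\ge l}\beta_i .
$$

The conjugates of $c_l$ are the sums of the $\beta_i$ over all subsets of size $N-l$, where $0<N-l<N-1$. Only the identity fixes all these sums. So the normal closure of $k_x$ is $E$, and $\mathcal G=S_{N-1}$.

It remains to check the assumptions. Assumption 2 holds generically, because $\mathbb C(\theta)/k$ is algebraic. In the order $w_1,\tau_1,w_2,\dots$, the matrix $A$ is tridiagonal with nonzero off-diagonal entries. Hence the transfer function from $\delta$ to $y$ is not identically zero.

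Scaling $\theta$ scales the zeros of that transfer function and the eigenvalues of $A$. Generically, therefore, they avoid the finitely many nonzero points $i\nu_j$ and ${\rm spec}\,A_\delta$. Together with minimality, the Hautus test gives Assumption 1. Finally, the free drive conserves energy and there is no resonance, so all trajectories are bounded. ∎
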